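# When Must Graphs Be Smoothed Before Gromov–Wasserstein Alignment? Two Thresholds Under the Graphon Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for graphon estimation aligns a source graph with a target graph by Gromov–Wasserstein (GW) transport. The GTrans method smooths both graphs before aligning them, in order to remove Bernoulli noise. We ask when this is necessary. Let $d_s$ and $d_t$ be the degree scales of the two graphs, and let $n$ be the size of the target. Alignment of the raw adjacency matrices is consistent for every pair of graphons when $d_sd_t\gg n\log n$, and can fail when $d_sd_t=O(n\log n)$. If the two graphons coincide, it remains consistent down to $d_sd_t=n^{1-o(1)}$, even where almost all of the matched edges are due to noise. This second threshold is also sharp. At $d_sd_t=n^{1-\delta}$ with small fixed $\delta>0$, the noise acts as an entropic penalty of strength $\delta$ and blurs the alignment. The results follow from a variational formula for the objective that the raw plan actually optimizes.

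## 1 Introduction

Networks from related domains often share structure without sharing nodes. Using one to improve inference on another requires matching nodes that play similar roles. The GW distance [1] provides such a matching for graphs of different sizes.

**Transfer learning for graphon estimation.** GTrans [2] estimates the source and target probability matrices by neighborhood smoothing, computes a GW plan between the estimates, and moves the source estimate along the plan. Its authors compare this plan with the one computed from the adjacency matrices, in a figure and an ablation, and find the latter worse. Their theory concerns only the smoothed plan. Raw plans are also used in practice, for example in [3].

**Motivating example.** Sample two independent graphs on $n$ nodes from the same graphon, with degrees of order $\sqrt n$. Matching nodes by latent position gives of order $n$ common edges. The best matching gives of order $n\log n/\log\log n$, with a leading constant that does not depend on the graphon. The optimizer is fitting noise, so one might expect it to ignore the latent positions. We show that it recovers the latent alignment.

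**Overlap of random graphs.** The closest results concern two independent Erdős–Rényi graphs $G(n,p)$. Ding, Du and Gong [4] showed that the maximal number of common edges is asymptotic to $n/(2\alpha-1)$ for $p=n^{-\alpha}$, $1/2<\alpha<1$. Du, Gong and Huang [5] found the leading term of the centered overlap on both sides of the window $p\asymp\sqrt{\log n/n}$, leaving the window open. These models have no latent structure. Below the window, moreover, the leading term cannot locate the optimizer, because the graphons enter only at the next order. Work on inhomogeneous graph alignment, such as [6], treats correlated graphs with a planted node correspondence. Our graphs are independent. Recent guarantees for semi-relaxed GW [7] fit one noisy graph to a block model, so there is no second noisy graph to overfit.

The contributions are as follows. (1) We identify the functional maximized by raw GW plans in the critical window and below it, for general graphons, unequal sizes and fractional plans. (2) We locate two consistency thresholds, one for arbitrary pairs of graphons and a lower one for equal graphons. (3) We show that just below the second threshold, unregularized GW solves an entropically regularized problem. For graphons of moderate contrast and a large source, the error in this description is exponentially small in $1/\delta$.

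## 2 Preliminary

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

### 2.1 Graphon Model

The source has $m$ nodes and adjacency matrix $A$. The target has $n$ nodes and adjacency matrix $B$. Given independent uniform latent positions $u_i,v_j\in[0,1]$, all edges are independent, with
$$A_{ii'}\sim\mathrm{Ber}\big(p\,f(u_i,u_{i'})\big),\qquad B_{jj'}\sim\mathrm{Ber}\big(q\,g(v_j,v_{j'})\big).$$
Both matrices are symmetric with zero diagonal. We write $P_s,P_t$ for the probability matrices. The parameters $m$ and $p,q\in(0,1]$ may depend on $n$. Put
$$d_s=mp,\qquad d_t=nq,\qquad \lambda=\frac{d_sd_t}{2n}.$$

**Standing assumptions.** The graphons $f,g$ are fixed, continuous almost everywhere, and take values in $[a,1]$ for some $a>0$. This includes positive block models and positive piecewise Lipschitz graphons. The ratio $h=m/n$ is a positive integer, and $d_s,d_t\ge n^{c_0}$ for some $c_0>0$.

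### 2.2 Gromov–Wasserstein Distance

Let $\Gamma$ be the set of couplings of two uniform laws on $[0,1]$. It is compact in the weak topology. For $z=(x,y)$ and $z'=(x',y')$, put $K(z,z')=f(x,x')g(y,y')$ and
$$\mu(\pi)=\iint K\,d\pi\,d\pi,\qquad \mathcal C(\pi)=\iint\big(f(x,x')-g(y,y')\big)^2d\pi\,d\pi=\|f\|_2^2+\|g\|_2^2-2\mu(\pi).$$
Then $\mathrm{GW}^2(f,g)=\min_\Gamma\mathcal C$. Entropic GW minimizes $\mathcal C+\varepsilon I$, where $I(\pi)$ is the Kullback–Leibler divergence of $\pi$ from the product coupling.

## 3 Alignment Without Smoothing

### 3.1 Problem Setup

A *plan* is a nonnegative $m\times n$ matrix $D$ with row sums $1$ and column sums $h$. A *raw plan* is one for which $D/m$ minimizes the squared-loss GW cost between $A$ and $B$. Equivalently, it maximizes the overlap
$$O(D)=\sum_{i<i'}\sum_{j,j'}A_{ii'}B_{jj'}D_{ij}D_{i'j'}.$$

For the analysis, number the nodes in order of latent position. Let $\bar D\in\Gamma$ spread mass $D_{ij}/m$ uniformly over $(\frac{i-1}m,\frac im]\times(\frac{j-1}n,\frac jn]$.

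Raw plans *concentrate on* $\mathcal S\subset\Gamma$ if every neighborhood of $\mathcal S$ w.h.p. contains $\bar D$ for all raw plans $D$. Raw alignment is *consistent* if raw plans concentrate on the minimizers of $\mathcal C$. It *fails* if, for some $\zeta>0$, w.h.p. every raw plan has $\mathcal C(\bar D)\ge\mathrm{GW}^2(f,g)+\zeta$.

### 3.2 The Effective Objective

Suppose that
$$\lambda/\log n\to c\in[0,\infty),\qquad \lambda=n^{-\delta+o(1)},\quad\delta\ge0. \tag{1}$$
Note that $c>0$ forces $\delta=0$. We define a rescaled overlap $Y$ and a penalty $R_c$ in two cases.

**Critical case ($c>0$).** Put $\gamma=\lambda$ and $b(\theta)=(e^\theta-1)/\theta$ for $\theta>0$. Define
$$Y(D)=\frac{O(D)}{m\lambda},\qquad R_c(b(\theta))=\frac1{c\theta}.$$

**Subcritical case ($c=0$).** Let $\theta_0>1$ solve $\lambda e^{\theta_0}(\theta_0-1)=\log n$, and put $\gamma=\lambda e^{\theta_0}$. Then $\theta_0\to\infty$ and $1/\gamma\to\delta$. Define
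$$Y(D)=\theta_0\Big(\frac{O(D)}{m\gamma}-1\Big),\qquad R_0(\beta)=-1-\log\beta.$$

In both cases, let $Y^*=\max_DY(D)$ and
$$J_c(\pi)=\inf_\beta\Big\{\iint K(z,z')\,\big(\beta(z)\vee\beta(z')\big)\,d\pi\,d\pi+\int R_c(\beta)\,d\pi\Big\}. \tag{2}$$
The infimum is over measurable functions with values in a compact subinterval of the domain of $R_c$.

If only constant $\beta$ were allowed, (2) would be an increasing function of $\mu(\pi)$, and noise would not move the optimum. Nonconstant $\beta$ reflect a local constraint. Each source node has $n$ possible images with which to fit noise, and it can spend this freedom only on its own edges. The constraint favors couplings that distribute common edges evenly, as in load balancing on graphs [8].

## 4 Theoretical Properties

The first result describes what the raw plan optimizes.

**Theorem 4.1.** *Assume (1) with $\delta=0$. Then $Y^*\to\max_\Gamma J_c$ in probability, and raw plans concentrate on the maximizers of $J_c$.*

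For $c=0$, the maximal overlap is therefore $m\gamma\{1+(\max J_0+o_P(1))/\theta_0\}$. The leading term agrees with [5], and the graphons appear only in the correction. The proof also shows that deterministic assignments attain the limit. For $m=n$, the theorem thus holds over permutations as well.

Comparing the maximizers of $J_c$ with those of $\mu$ gives the first threshold.

**Theorem 4.2.** *(i) If $\lambda/\log n\to\infty$, raw alignment is consistent for every $f,g$.*

*(ii) For every $c\in[0,\infty)$ there is a pair of two-block graphons for which raw alignment fails whenever (1) holds with this $c$ and $\delta=0$.*

Part (i) is an elementary union bound, and part (ii) shows that its condition cannot be weakened. When the graphons agree, the condition is no longer necessary. Call $f$ *twin-free* if $x\mapsto f(x,\cdot)\in L^2$ is injective outside a null set.

**Theorem 4.3.** *Let $f=g$.*

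*(i) If $\lambda\ge n^{-o(1)}$, raw alignment is consistent.*

*(ii) There is $\delta_0=\delta_0(a,c_0)>0$ such that raw alignment fails for every twin-free $f$ when $\lambda=n^{-\delta+o(1)}$ and $0<\delta\le\delta_0$.*

The last result explains this failure. Put
$$\Phi_\delta(\pi)=\log\mu(\pi)-\delta I(\pi),$$
and let $\kappa=0$ if $m/n\to\infty$ and $\kappa=1$ otherwise.

**Theorem 4.4.** *There are $\delta_0,c_1>0$, depending only on $a$ and $c_0$, such that the following hold when $\lambda=n^{-\delta+o(1)}$ and $0<\delta\le\delta_0$.*

*(i) For all $f,g$, raw plans concentrate on $\{\pi:I(\pi)\le 2+2\delta^{-1}\log(1/a)\}$.*

*(ii) If $a\ge3/4$, they concentrate on $\{\pi:\Phi_\delta(\pi)\ge\max_\Gamma\Phi_\delta-\kappa\delta-e^{-c_1/\delta}\}$.*

By (i), every limit of raw plans has a density, even if the plans themselves are permutations. A maximizer $\pi$ of $\Phi_\delta$ minimizes the GW cost among couplings with divergence at most $I(\pi)$. Its stationarity condition is that of entropic GW with $\varepsilon=2\delta\mu(\pi)$.

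**Remark 4.5.** These statements carry over to the transferred estimator of [2]. Let $f=g$, and let $\tilde\pi=D/h$ be the column-normalized plan. Uniformly over plans,
$$\tfrac14\mathcal C(\bar D)^2-o_P(1)\le n^{-2}\big\|\tilde\pi^\top(P_s/p)\tilde\pi-P_t/q\big\|_F^2\le\mathcal C(\bar D)+o_P(1).$$
The upper bound is Jensen's inequality, as in [2]. For the lower bound, the normalized inner product of the error with $P_t/q$ is $-\mathcal C(\bar D)/2+o_P(1)$, and Cauchy–Schwarz applies. In Theorem 4.3(ii), transfer along a raw plan is therefore inconsistent even when the true source probabilities are transferred.

In contrast, suppose that $P_s/p$ and $P_t/q$ are first estimated with vanishing mean squared error. The resulting objective is uniformly close to $\mu(\bar D)$, so the smoothed plan is consistent whatever the value of $\lambda$.

## 5 Examples

**Equal sizes.** Let $m=n$, and let both degree scales equal $d$. The theorems give the following picture.

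| Degree | General $f,g$ | $f=g$ |
|---|---|---|
| $d\gg\sqrt{n\log n}$ | consistent | consistent |
| $n^{1/2-o(1)}\le d=O(\sqrt{n\log n})$ | can fail | consistent |
| $d=n^{(1-\delta)/2}$, $0<\delta\le\delta_0$ | can fail | fails if twin-free |

**The exact cost of not smoothing.** Let $f=g=\omega\otimes\omega$ with $\omega(x)=(7+x)/8$. Suppose that $m/n\to\infty$ and $\lambda=n^{-\delta+o(1)}$. Then raw plans concentrate on couplings with
$$\mathcal C(\pi)=(1+o(1))\,\delta\,\|f\|_2^2\qquad\text{as }\delta\downarrow0.$$

To prove this, put $v=\int(x-y)^2d\pi$ and $\alpha=1/(64\|\omega\|_2^2)$. Then $\mu(\pi)=\|f\|_2^2(1-\alpha v/2)^2$. Let $\mathsf h(v)=\frac12\log v+\text{const}$ be the entropy of $N(0,v)$. The Gaussian maximum-entropy inequality gives $I(\pi)\ge-\mathsf h(v)$.

For comparison, add $N(0,v_0)$ noise to $x$, with $v_0=\delta/(2\alpha)$, and reflect the result into $[0,1]$. This coupling has mean squared displacement at most $v_0$. It has $I\le-\mathsf h(v_0)+o(1)$, because the integer part of the unreflected point has entropy $o(1)$. Theorem 4.4(ii) now gives $v/v_0-1-\log(v/v_0)\le o(1)$. Hence $v\sim v_0$, and the claim follows.

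## 6 Conclusion and Future Work

Bernoulli noise affects GW alignment in two stages. At $d_sd_t\asymp n\log n$ it changes the objective, but preserves the optimum when the graphons agree. At $d_sd_t=n^{1-\delta}$ it adds an entropic penalty, and smoothing becomes necessary even for a perfectly matched source.

Several questions remain. First, our results below the second threshold cover only $\delta\le\delta_0$. We expect failure to persist for larger $\delta$ but have not proved it. Second, graphons that vanish on a set of positive measure can change the leading term of the overlap. Third, the theorems concern global optimizers, and local solvers may overfit less.

# Appendix

## A Notation Table

| Notation | Description |
|---|---|
| $P_e$ | $pf(u_i,u_{i'})$ for the source pair $e=\{i,i'\}$ |
| $z_{ij}$ | $(i/m,j/n)$ |
| $G_\sigma$ | pairs $\{i,i'\}$ with $B_{\sigma(i)\sigma(i')}=1$, for a map $\sigma:[m]\to[n]$ |
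| $G_\sigma[S]$ | pairs of $G_\sigma$ inside $S\subset[m]$ |
| $O(\sigma)$ | $\sum_{e\in G_\sigma}A_e$ |
| balanced map | a map whose fibers all have size $h$, identified with a plan |
| $\Gamma_\le$ | measures on $[0,1]^2$ with both marginals at most Lebesgue measure |
| $\lvert\nu\rvert$, $\mu_w(\nu)$ | total mass of $\nu$, and $\iint wK\,d\nu\,d\nu$ |
| $(x)_j$ | falling factorial |
| $s_0$ | $\lceil m/\log^4n\rceil$ |

When $\delta=0$, we read $\delta I(\pi)$ and $e^{-c_1/\delta}$ as zero.

Fix integers $k\to\infty$ with $k\le\log n$. Under (1) with $\delta=0$ we have $\gamma\to\infty$, and we also require $\log k=o(\gamma)$. Split each node set into $k$ consecutive groups of nearly equal size. A *cell* is the product of a source group and a target group, or the corresponding rectangle in $[0,1]^2$.

## B Preparatory Lemmas

Bernstein's inequality and a union bound over sign vectors give, w.h.p.,
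$$|x^\top(B-P_t)x'|\le Cn\sqrt{d_t}\qquad\text{for all }x,x'\in[-1,1]^n. \tag{B1}$$

**Lemma B.1.** *Let $w(z,z')$ be continuous and symmetric. Then $\mu_w$ is weakly continuous on $\Gamma_\le$. Uniformly over nonnegative $D$ with row sums at most $1$ and column sums at most $h$,*
$$\frac1{m\lambda}\sum_{i<i'}\sum_{j,j'}w(z_{ij},z_{i'j'})P_{ii'}B_{jj'}D_{ij}D_{i'j'}=\mu_w(\bar D)+o_P(1).$$

*Proof.* Replacing $f,g$ by continuous $f',g'$ with values in $[0,1]$ changes $\mu_w$ by at most $\|w\|_\infty(\|f-f'\|_1+\|g-g'\|_1)$. This gives continuity.

For the second claim, we may assume $w\ge0$. Since $f$ is Riemann integrable, it lies between continuous functions that are arbitrarily close in $L^1$. By monotonicity we may take $f$ continuous. As $\max_i|u_i-i/m|\to0$ in probability, we may then absorb $f$ into $w$.

Write the sum over ordered pairs $(i,i')$. Adding the diagonal changes it by $O(1/(mq))$. Since $\sum B_{jj'}=O(n^2q)$, uniform approximation reduces the claim to products $w=\phi(z)\phi'(z')$. The sum is then $x^\top Bx'/(n^2q)$, with bounded vectors $x_j=h^{-1}\sum_i\phi(z_{ij})D_{ij}$ and similarly $x'$. By (B1) we may replace $B$ by $P_t$. Finally, the step function of $P_t/q$ converges to $g$ in $L^1$, in probability. ∎

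For two maps $\sigma,\sigma'$, define the agreement set and the remaining shared pairs by
$$S(\sigma,\sigma')=\{i:\sigma(i)=\sigma'(i)\},\qquad \mathcal E(\sigma,\sigma')=\{e\in G_\sigma\cap G_{\sigma'}:e\not\subset S(\sigma,\sigma')\}.$$

**Lemma B.2.** *W.h.p., the following hold for all balanced $\sigma,\sigma'$.*

*(i) All degrees of $G_\sigma$ lie in $[amq/2,\,2mq]$.*

*(ii) $|G_\sigma[S]|\le q|S|^2$ whenever $|S|\ge s_0$.*

*(iii) $|\mathcal E(\sigma,\sigma')|\le Cm^2q\,(q+d_t^{-1}\log n)$.*

*Proof.* Part (i) is Chernoff's bound for the degrees of $B$. For (ii), apply (B1) to $x_j=|S\cap\sigma^{-1}(j)|/h$. This gives $2|G_\sigma[S]|\le q|S|^2+Cm^2q/\sqrt{d_t}$.

For (iii), the matrix with entries $h^{-1}|\sigma^{-1}(j)\cap\sigma'^{-1}(l)|$ is doubly stochastic. Order each pair of $\mathcal E$ so that its first node is outside the agreement set, and apply Birkhoff's theorem to each endpoint. We get
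$$|\mathcal E|\le h^2\max_{\tau,\tau'}\sum_{j:\tau(j)\ne j}\ \sum_{j'}B_{jj'}B_{\tau(j)\tau'(j')},$$
where $\tau,\tau'$ range over permutations of $[n]$.

Fix $\tau,\tau'$ and condition on the latent positions. At most $n$ terms have two identical factors. Every other term has mean at most $q^2$ and shares an edge variable with at most six terms. These terms therefore split into seven families, each consisting of independent terms. By Chernoff's bound, the sum in a family exceeds $2n^2q^2+3n\log n$ with probability at most $n^{-3n}$. A union bound over $\tau,\tau'$ finishes the proof. ∎

**Lemma B.3.** *For each $\pi\in\Gamma$ there are nonempty deterministic families $\Sigma$ of balanced maps with $\bar\sigma\to\pi$ uniformly over $\sigma\in\Sigma$. Under (1),*
$$\log|\Sigma|\ge m\log n-m\gamma\{\delta I(\pi)+\delta\kappa+o(1)\}. \tag{B2}$$
*For fixed $\sigma\in\Sigma$ and uniform $\sigma'\in\Sigma$, uniformly over $s\ge s_0$,*
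$$\mathbb P\big(|S(\sigma,\sigma')|=s\big)\le\min\Big\{n^{-(1-o(1))s},\ \binom ms\frac{n^{m-s}}{|\Sigma|}\Big\}. \tag{B3}$$

*Proof.* The $k\times k$ table of numbers $m\pi(\text{cell})$ has integer margins. By integrality of flows, its entries can be rounded up or down without changing the margins. Let $\Sigma$ consist of the balanced maps with these cell counts. Uniform convergence follows from $k\to\infty$.

Let $n_l$ be the size of target group $l$. To choose $\sigma\in\Sigma$, first assign a target group to each source node. Then assign nodes within each group $l$, in $(hn_l)!/(h!)^{n_l}$ ways. Stirling's formula gives
$$\log|\Sigma|\ge m(\log n-I_k-\kappa_h)-O(k^2\log m).$$
Here $I_k\le\min\{I(\pi),\log k\}$ is the mutual information of the unrounded table. The term $\kappa_h=h^{-1}\log h!-\log(h/e)$ is at most $1$ and tends to $0$ as $h\to\infty$. This proves (B2).

Given the assigned groups, the probability that $\sigma'$ agrees with $\sigma$ on a fixed $s$-set is at most $(2ek/n)^s$, by $(x)_j\ge(x/e)^j$. Multiplying by $\binom ms\le(e\log^4n)^s$ gives the first bound in (B3). The second follows by counting the possible values of $\sigma'$ off the agreement set. ∎

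## C Upper Bound on the Overlap

Given $\sigma$ and numbers $\theta_e\ge0$, put $t_e=e^{\theta_e}-1$. For an array $X$ indexed by source pairs, define
$$\ell_\sigma(S;X)=\sum_{e\in G_\sigma[S]}(\theta_eX_e-t_eP_e).$$

**Proposition C.1.** *Assume (1). If $y>J_c(\pi)-\delta I(\pi)$, then $\pi$ has a neighborhood such that w.h.p. $Y(D)\le y$ for every plan with $\bar D$ in that neighborhood.*

*Proof.* By $L^1(\pi)$ approximation, choose a continuous $\beta$ that nearly attains (2). Put $\theta(z)=b^{-1}(\beta(z))$ if $c>0$, and $\theta(z)=\theta_0+\log\beta(z)$ if $c=0$. Let $\theta_-$ and $\theta_+$ be its minimum and maximum. For any map $\sigma$, balanced or not, put $\theta_i=\theta(z_{i\sigma(i)})$ and $\theta_{\{i,i'\}}=\theta_i\vee\theta_{i'}$.

Condition on $B$ and the latent positions. Then $\mathbb Ee^{\ell_\sigma(S;A)}\le1$, and $\ell_\sigma(S;A)$ depends on $\sigma$ only through $\sigma|_S$. With probability at least $1-(2/e)^m$, therefore,
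$$\ell_\sigma(S;A)\le|S|\log n+m\qquad\text{for all }\sigma,S. \tag{C1}$$

For $S=[m]$ we need a finer bound. Let $Q(\sigma)=\max_W\prod_iW_{i\sigma(i)}$, where $W$ ranges over row-stochastic matrices that are constant on cells. A single $W$ attains the maximum for all maps with the same cell counts, so $\sum_\sigma Q(\sigma)\le(m+1)^{k^2}$. A union bound weighted by $Q$ gives, w.h.p.,
$$\ell_\sigma([m];A)\le-\log Q(\sigma)+o(m)\qquad\text{for all }\sigma. \tag{C2}$$

Apply these bounds to $S_\tau=\{i:1/\theta_i>\tau\}$ and integrate over $0<\tau<1/\theta_-$, using (C2) for $\tau<1/\theta_+$. A pair $e$ lies inside $S_\tau$ exactly when $\tau<1/\theta_e$. Hence
$$O(\sigma)\le\sum_{e\in G_\sigma}b(\theta_e)P_e+\sum_i\frac{\log n}{\theta_i}+m\Big(\frac1{\theta_-}-\frac1{\theta_+}\Big)-\frac{\log(n^mQ(\sigma))-o(m)}{\theta_+}. \tag{C3}$$

Given a plan $D$, average (C3) over independent choices $\sigma(i)\sim D_{i\cdot}$. The left side becomes $O(D)$. If $W$ is the cellwise average of $D$, then $\mathbb E\log(n^mQ(\sigma))\ge mI(\bar W)$. When $c=0$, we also have, uniformly,
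$$\theta_0e^{-\theta_0}b(\theta(z))=\beta(z)+o(1),\qquad \frac{\theta_0\log n}{\gamma\,\theta(z)}=\theta_0-1-\log\beta(z)+o(1).$$
In both cases, Lemma B.1 now gives, uniformly in $D$,
$$Y(D)\le\iint K\,\big(\beta(z)\vee\beta(z')\big)\,d\bar D\,d\bar D+\int R_c(\beta)\,d\bar D-(\delta+o(1))I(\bar W)+o_P(1),$$
where the factor $\delta+o(1)$ is nonnegative. The first two terms are continuous in $\bar D$. The weak distance between $\bar W$ and $\bar D$ tends to zero uniformly, and $I$ is lower semicontinuous. The claim follows. ∎

Compactness of $\Gamma$ gives the form that we will use.

**Corollary C.2.** *Under (1), $Y^*\le\sup_\Gamma(J_c-\delta I)+o_P(1)$. If $Y^*\ge y-o_P(1)$, then raw plans concentrate on $\{J_c-\delta I\ge y\}$.*

## D Lower Bound on the Overlap

**Proposition D.1.** *Assume (1). Let $\pi\in\Gamma$ and $\eta\in(0,1]$, and let $w\ge1$ be bounded, symmetric and measurable.*

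*(a) Suppose that $c>0$ and $c\,\mu_{w\log w-w+1}(\nu)\le(1-\eta)|\nu|$ for all $0\le\nu\le\pi$. Then $Y^*\ge\mu_w(\pi)-o_P(1)$.*

*(b) Suppose that $c=0$, $w\le a^{-2}$, $\mu_w(\pi)=1$, and*
$$\mu_w(\nu)\le|\nu|-\eta|\nu|(1-|\nu|)\qquad\text{for all }0\le\nu\le\pi. \tag{D1}$$
*There are $\delta_0,c_1>0$, depending only on $a,c_0,\eta$, such that for $\delta\le\delta_0$,*
$$Y^*\ge-\mu_{w\log w}(\pi)-\delta I(\pi)-\delta\kappa-e^{-c_1/\delta}-o_P(1).$$

The proof combines a truncated second moment with Talagrand's inequality, as [5] does above the critical window. Truncation on subgraph densities follows [9], and the computation for small agreement sets is modeled on [10]. To reach second-order accuracy, we add a step that repairs the low-degree nodes of the planted graph.

*Proof.* We may assume $\delta I(\pi)<\infty$. Constants $C$ depend only on $a,c_0,\eta$, and in case (a) also on $c$ and $\|w\|_\infty$. By taking $\delta_0\le c_0/3$ small, we may assume that $\gamma$ exceeds any required constant.

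**Step 1: discretization.** Take $\Sigma$ from Lemma B.3. By compactness, the restriction of $\bar\sigma$ to any set $S$ of source nodes is within $o(1)$ of some $\nu\le\pi$, uniformly in $\sigma\in\Sigma$ and $S$.

Choose continuous symmetric $w_n$, with the same bounds as $w$, converging to $w$ in $L^1(\pi\otimes\pi)$. Put $w_e=w_n(z_{i\sigma(i)},z_{i'\sigma(i')})$. If the convergence is slow enough, Lemma B.1 gives the following w.h.p. For all $\sigma\in\Sigma$ and $S$, there is $\nu\le\pi$ with $|\nu|=|S|/m+o(1)$ and
$$\frac1{m\lambda}\sum_{e\in G_\sigma[S]}\psi(w_e)P_e=\mu_{\psi(w)}(\nu)+o(1)\qquad\text{for }\psi(t)=1,\ t,\ t\log t. \tag{D2}$$
For $S=[m]$, we take $\nu=\pi$. From now on, fix $B$ and latent positions satisfying (D2) and Lemma B.2.

**Step 2: planting.** We regard arrays of nonnegative integers as multigraphs. We write $X(E)$ for the total multiplicity of $X$ on a set $E$ of pairs, and $X[S]$ for its total multiplicity inside $S$.

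Let $N_e\sim\mathrm{Poi}(P_e)$ independently, and call this law $\mathbb Q$. Since $1-e^{-P_e}\le P_e$, we can couple $A$ to contain the support of $N$. For $\sigma\in\Sigma$ and $e\in G_\sigma$, define
$$e^{\theta_e}=\alpha_\sigma(\gamma/\lambda)w_e,$$
with the following parameters.

- In case (a), put $\alpha_\sigma=1$, $\epsilon=L=0$, and $M=\min_\sigma\sum_{e\in G_\sigma}w_eP_e=m\lambda(\mu_w(\pi)+o(1))$.
- In case (b), let a small $\epsilon>0$ and $y\in\mathbb R$ be constants chosen below. Put $M=m\gamma(1+y/\theta_0)$ and $L=\lceil2\gamma\rceil\lfloor\epsilon m\rfloor$. Choose $\alpha_\sigma$ so that $\sum_{e\in G_\sigma}e^{\theta_e}P_e=M-L$. By (D2), $1-3\epsilon-o(1)\le\alpha_\sigma\le1+o(1)$, so $\theta_e=\theta_0+O(1)$.

In both cases, $e^{\theta_e}P_e\asymp\rho$, where $\rho=\gamma/(mq)\le n^{-c_0/2}$.

Let $H_0$ have independent $\mathrm{Poi}(t_eP_e)$ entries on $G_\sigma$. In case (b), each node also independently chooses a uniform set of $\lceil2\gamma\rceil$ of its edges in $G_\sigma$. Let $H_2$ be the sum of all these choices. Let $H_1\le H_2$ be the sum of the choices of the $\lfloor\epsilon m\rfloor$ nodes of smallest $H_0$-degree, so that $H_1$ has $L$ edges. In case (a), put $H_1=H_2=0$.

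Set $H=H_0+H_1$, independent of $N$, and $X=N+H$. The law of $N+H_0$ has density $e^{\ell_\sigma([m];\cdot)}$ with respect to $\mathbb Q$. For all nonnegative integers $(j_e)$,
$$\mathbb E\prod_e(H_e)_{j_e}\le(C\rho)^{\sum_ej_e}. \tag{D3}$$
Indeed, $H\le H_0+H_2$. The bound holds for $H_0$ and, by Lemma B.2(i), for each node's choice. At most three of these independent arrays affect any pair, so Vandermonde's identity gives (D3). The same bound holds for $H_2$, and for $X$ restricted to $G_\sigma$.

We next bound the effect of the repair on the density. In case (b), fix $\mathbf x$ with $\mathbf x(G_\sigma)\le Cm\gamma$, and sum over the possible values $F$ of $H_1$:
$$\frac{\mathbb P(X=\mathbf x)}{\mathbb P(N+H_0=\mathbf x)}\le\sum_F\mathbb P(H_2\ge F)\prod_e\frac{(\mathbf x_e)_{F_e}}{(e^{\theta_e}P_e)^{F_e}}\le C^L\binom{\mathbf x(G_\sigma)}L\le e^\Lambda. \tag{D4}$$
Here $\Lambda=C\sqrt\epsilon\,m\gamma$, and we used $\mathbb P(H_2\ge F)\le(C\rho)^L/\prod_eF_e!$. In case (a), the ratio is $1$ and $\Lambda=0$.

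**Step 3: a good event.** Let $T=C\rho/(ap)$, with $C$ from (D3). Then $T\asymp\gamma/\lambda$ and $\gamma\log(1+T)\le C\log n$. Fix $0<\xi\le\eta/8$ such that $(1+T)^{\xi\gamma}\le\sqrt n$. For a small constant $\epsilon_0$, we show that the following hold together with probability at least $1/2$.

- **(G1)** $X(G_\sigma)\le Cm\gamma$, and $X$ is positive on at least $M-M/\log^2n$ pairs of $G_\sigma$.
- **(G2)** $H[S]\le\xi\gamma(|S|\vee s_0)$ whenever $|S|\le\epsilon_0m$.
- **(G3)** $\ell_\sigma(S;X)\le(1-\eta\epsilon_0/4)|S|\log n$ whenever $|S|>\epsilon_0m$ in case (a), and whenever $\epsilon_0m<|S|\le(1-\epsilon_0)m$ in case (b).
- **(G4)** In case (b), whenever $|U|<\epsilon_0m$,
$$\ell_\sigma([m]\setminus U;X)\le\log|\Sigma|-2\Lambda-(1+\eta/10)|U|\log n+2s_0\log n.$$

*Proof of (G1).* The count $X(G_\sigma)$ is $L$ plus a Poisson variable, so w.h.p. it is within $M^{2/3}$ of its mean. The mean is $O(m\gamma)$ and at least $M$, with equality in case (b). The expected loss from repeated pairs is at most $|G_\sigma|(C\rho)^2=O(M\rho)$. Markov's inequality gives (G1) w.h.p.

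*Proof of (G2).* By (D3),
$$\mathbb E(1+t)^{H(E)}\le e^{C\rho t|E|}\qquad\text{for }t\ge0. \tag{D5}$$
With Lemma B.2(ii), this bounds the probability of a violation at size $s\ge s_0$ by $(em/s)^s\,(Cs/(\xi m))^{\xi\gamma s}$. If $\xi\gamma\ge2$ and $\epsilon_0$ is small enough, this is at most $2^{-s}$ for $s\le\epsilon_0m$. Smaller sets are contained in sets of size $s_0$. Thus (G2) holds w.h.p. We fix such an $\epsilon_0<1/2$ and require $\epsilon\le\eta\epsilon_0/100$.

*Proof of (G3).* In case (a), (D2) bounds the mean of $\ell_\sigma(S;X)$ by $(1-\eta)|S|\log n+o(m\log n)$. By Bernstein's inequality, w.h.p. the deviations are at most $Cm\sqrt\gamma$ for all $2^m$ sets.

In case (b), the same inequality, (D1) and (D2) give, for all $S$ in the stated range,
$$X(G_\sigma[S])\le\gamma|S|-m\gamma\big(\eta\epsilon_0/2-C\gamma^{-1/2}-3\epsilon-o(1)\big)\le(1-\eta\epsilon_0/3)\gamma|S|.$$
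Since $\gamma\theta_e=(1+o(1))\log n$, (G3) follows.

*Proof of (G4).* We first bound the minimum degree of $H$. Put $\Delta_i=\lambda^{-1}\sum_{e\in G_\sigma,\,e\ni i}w_eP_e$. Suppose that $\tau m$ nodes have $\Delta_i<1+\eta/2$, where $\tau\le1/4$. Applying (D1) and (D2) to their complement gives
$$(1+\eta/2)\tau\ge\tau+\eta\tau(1-\tau)-o(1),$$
so $\tau=o(1)$. Hence all but $o(m)$ nodes have expected $H_0$-degree at least $(1+\eta/3)\gamma$.

Each such node has $H_0$-degree below $(1+\eta/4)\gamma$ with probability at most $e^{-c_2\gamma}$, where $c_2=c_2(\eta)>0$. Take $\epsilon=5e^{-c_2/\delta}$ if $\delta>0$, and any small $\epsilon>0$ if $\delta=0$. By Markov's inequality, with probability at least $3/4$ all nodes below this degree are repaired. Then $H$ has minimum degree at least $(1+\eta/4)\gamma$.

Together with (G2), this shows that at least $(1+\eta/8)\gamma|U|-\gamma s_0$ edges of $H$ meet $U$. The sum of $t_eP_e$ over pairs of $G_\sigma$ meeting $U$ is at most $C\gamma|U|=o(|U|\log n)$. Therefore
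$$\ell_\sigma([m]\setminus U;X)\le\ell_\sigma([m];X)-(1+\eta/10)|U|\log n+2s_0\log n.$$
Finally, (D2), Chebyshev's inequality and $\gamma(\theta_0-1)=\log n$ give, w.h.p.,
$$\begin{aligned}\ell_\sigma([m];X)&=\theta_0X(G_\sigma)+\sum_{e\in G_\sigma}\log(\alpha_\sigma w_e)X_e-\sum_{e\in G_\sigma}t_eP_e\\&=m\log n+m\gamma\{y+\mu_{w\log w}(\pi)+O(\epsilon)+o(1)\}.\end{aligned}$$
By (B2), (G4) holds if we choose, with $C$ large enough,
$$y=-\mu_{w\log w}(\pi)-\delta I(\pi)-\delta\kappa-C\sqrt\epsilon.$$

**Step 4: the second moment.** Let $Z_\sigma$ be the density, with respect to $\mathbb Q$, of the measure $\mathbb P(X\in\cdot\,,\ \text{(G1)–(G4) hold})$. Put $Z=|\Sigma|^{-1}\sum_\sigma Z_\sigma$. Then $\mathbb E_{\mathbb Q}Z\ge1/2$.

Fix $\sigma,\sigma'$, with agreement set $S$ of size $s$ and $\mathcal E=\mathcal E(\sigma,\sigma')$. We have $q=2\lambda/d_s\le n^{-c_0+o(1)}$ and $T\le n^{\delta+o(1)}$. Lemma B.2(iii) therefore gives
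$$C\rho T|\mathcal E|\le E_0:=mn^{-c_0/2}.$$

Suppose first that $s\le\epsilon_0m$. Given $H$, the density of $N+H$ at $\mathbf x$ is $\prod_e(\mathbf x_e)_{H_e}/P_e^{H_e}$. For $N\sim\mathrm{Poi}(P)$,
$$\frac{\mathbb E\,(N)_l(N)_{l'}}{P^{l+l'}}=\sum_j\binom lj(l')_jP^{-j}.$$
Apply this to each pair, and average over the planted graph for $\sigma'$ using (D3). By (G2) and (D5),
$$\mathbb E_{\mathbb Q}Z_\sigma Z_{\sigma'}\le\mathbb E\big[\mathbf 1_{\rm(G2)}(1+T)^{H[S]+H(\mathcal E)}\big]\le n^{(s\vee s_0)/2}e^{E_0}. \tag{D6}$$

Suppose next that $s>\epsilon_0m$, and let $\bar\ell(s)$ be the applicable bound in (G3) or (G4). On $\{Z_\sigma>0\}$ we have $\ell_\sigma(S;\cdot)\le\bar\ell(s)$. By (D4),
$$\begin{aligned}\mathbb E_{\mathbb Q}Z_\sigma Z_{\sigma'}&\le e^{2\Lambda+\bar\ell(s)}\,\mathbb E_{\mathbb Q}\,e^{\ell_\sigma([m];N)-\ell_\sigma(S;N)+\ell_{\sigma'}([m];N)}\\&=\exp\Big(2\Lambda+\bar\ell(s)+\sum_{e\in\mathcal E}t_et'_eP_e\Big)\le e^{2\Lambda+\bar\ell(s)+E_0},\end{aligned} \tag{D7}$$
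where $t'_e$ is the analogue of $t_e$ for $\sigma'$.

Now average over $\sigma,\sigma'$ using (B3), and factor out $e^{E_0}$.

- The sizes $s\le s_0$ contribute at most $n^{s_0/2}$.
- The remaining sizes in (D6), and those covered by (G3), contribute $o(1)$, since $\Lambda=o(m\log n)$.
- The sizes covered by (G4) contribute at most $n^{2s_0}\sum_u\binom mun^{-\eta u/10}\le n^{2s_0}\exp(mn^{-\eta/10})$.

Thus $\mathbb E_{\mathbb Q}Z^2\le\exp(Cm/\log^3n)$. By Cauchy–Schwarz, $\mathbb Q(Z>0)\ge\exp(-Cm/\log^3n)$.

**Step 5: concentration.** Let $V=\max_{\sigma\in\Sigma}O(\sigma)$ and $M'=\lceil M-M/\log^2n\rceil$. By (G1) and the coupling of $A$ with $N$,
$$\mathbb P(V\ge M')\ge\exp(-Cm/\log^3n).$$
Changing one edge of $A$ changes $V$ by at most one, and the event $V\ge M'$ is certified by $M'$ edges. For such a variable, Talagrand's inequality [11] states that
$$\mathbb P\big(V\le M'-t\sqrt{M'}\big)\,\mathbb P(V\ge M')\le e^{-t^2/4}.$$
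Taking $t^2=m/\log^{5/2}n$ gives $V\ge M-o(m\gamma/\log n)$ w.h.p. This proves (a), and gives $Y^*\ge y-o_P(1)$ in (b). If $\delta=0$, let $\epsilon\downarrow0$. If $\delta>0$, then $C\sqrt\epsilon\le e^{-c_1/\delta}$ for $c_1=c_2/4$ and small $\delta_0$. ∎

## E Proof of Theorem 4.1

We construct a weight $w$ for Proposition D.1 from a minimizer of (2). Put $r=-1/R_c'$. Then $r(\beta)=\beta$ if $c=0$, and $r(b(\theta))=c(\theta e^\theta-e^\theta+1)$ if $c>0$. In both cases, $r$ is smooth and increases from $0$ to $\infty$, so $R_c$ is convex. Write $\beta^\vee(z,z')=\beta(z)\vee\beta(z')$.

**Existence of a minimizer.** Define $\beta_\pm$ by $r(\beta_-)=1$ and $r(\beta_+)=a^{-2}$. Truncating $\beta$ above at $\beta_+$ lowers the first term of (2) by at least $a^2\int(\beta-\beta_+)_+d\pi$, and raises the second by at most this amount. Truncating below at $\beta_-$ raises the first term by at most $\int(\beta_--\beta)_+d\pi$, and lowers the second by at least this amount. We may therefore restrict to $\beta_-\le\beta\le\beta_+$. The objective is convex and continuous on this bounded closed convex subset of $L^2(\pi)$, so it has a minimizer $\beta$.

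**First-order conditions.** For a measurable $S\subset[0,1]^2$, perturb $\beta$ to $\beta-\tau r(\beta)\mathbf 1_S$. For small $\tau>0$, the map $t\mapsto t-\tau r(t)$ is increasing on $[\beta_-,\beta_+]$. So $\beta^\vee$ falls by $\tau r(\beta^\vee)$ on $S\times S$ and rises nowhere. Minimality gives $\iint_{S\times S}Kr(\beta^\vee)\,d\pi\,d\pi\le\pi(S)$.

If $\nu=\phi\,\pi$ with $0\le\phi\le1$, use $\phi(z)\phi(z')\le\phi(z)\wedge\phi(z')$ and integrate over the level sets of $\phi$. This gives
$$\mu_{r(\beta^\vee)}(\nu)\le|\nu|\qquad\text{for all }0\le\nu\le\pi. \tag{E1}$$
For smooth $\psi$, the perturbations $\beta\pm\tau r(\beta)\psi(\beta)$ also preserve order, and give
$$\iint K\,r(\beta^\vee)\psi(\beta^\vee)\,d\pi\,d\pi=\int\psi(\beta)\,d\pi. \tag{E2}$$

**The case $c>0$.** Let $w=\exp(b^{-1}(\beta^\vee))$. Then $r(\beta^\vee)=c(w\log w-w+1)$ and $\beta^\vee+r(\beta^\vee)R_c(\beta^\vee)=w$. Taking $\psi=R_c$ in (E2) gives $J_c(\pi)=\mu_w(\pi)$. By (E1) and convexity, $\eta+(1-\eta)w$ satisfies the hypothesis of Proposition D.1(a).

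**The case $c=0$.** Let $w=\beta^\vee\in[1,a^{-2}]$. Taking $\psi=1$ and $\psi=\log$ gives $\mu_w(\pi)=1$ and $J_0(\pi)=-\mu_{w\log w}(\pi)$. By (E1), $(1-\eta)w+\eta/K$ satisfies the hypotheses of Proposition D.1(b).

In both cases, letting $\eta\downarrow0$ gives $Y^*\ge J_c(\pi)-o_P(1)$ for every $\pi$. The infimum in (2) can be restricted to continuous $\beta$, so $J_c$ is upper semicontinuous and attains its maximum. Corollary C.2 completes the proof. ∎

## F Proof of Theorem 4.2

**(i)** Inequality (C1) holds for any constant $\theta>0$, without assuming (1). Take $S=[m]$, average over $\sigma(i)\sim D_{i\cdot}$, and use Lemma B.1. Uniformly in $D$,
$$O(D)/(m\lambda)\le b(\theta)\mu(\bar D)+o_P(1).$$
Conversely, take deterministic balanced maps $\sigma$ with $\bar\sigma$ converging to a maximizer of $\mu$. Lemma B.1 and Chebyshev's inequality give $O(\sigma)/(m\lambda)\to\max\mu$ in probability. Since $b(\theta)\to1$ as $\theta\downarrow0$, every raw plan has $\mu(\bar D)\ge\max\mu-o_P(1)$.

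**(ii)** Let $\chi=-1$ on $[0,1/2)$ and $\chi=1$ on $[1/2,1]$. For $0\le\epsilon\le1/2$, put
$$f(x,x')=\frac{3+\chi(x)+\chi(x')}5,\qquad g(y,y')=\frac{3+2\chi(y)\chi(y')+\epsilon(\chi(y)+\chi(y'))}6.$$
Then $\mu(\pi)=\frac3{10}+\frac\epsilon{15}\int\chi(x)\chi(y)\,d\pi$. For $\epsilon>0$, the GW-optimal couplings form the set $\Gamma^*$ on which $\chi(x)=\chi(y)$ almost surely.

First take $\epsilon=0$. Let $j_0=\min_t\{\frac3{10}t+R_c(t)\}$, attained at $t_0$. Write $f(x,x')=\omega(x)+\omega(x')$, with $\omega=(3/2+\chi)/5>0$. For any $\beta$,
$$K\beta^\vee\ge g(y,y')\{\omega(x')\beta(z)+\omega(x)\beta(z')\}.$$
Under the product coupling, the right side integrates to $\frac3{10}\int\beta$. So the product coupling has $J_c\ge j_0$.

For $\pi\in\Gamma^*$, take $\beta=t_0-\tau\mathbf 1\{\chi(x)=1\}$. This gives
$$J_c(\pi)\le j_0-\tau\Big(\frac5{24}-\frac3{20}\Big)+O(\tau^2),$$
uniformly on $\Gamma^*$. Hence $\sup_{\Gamma^*}J_c<j_0$.

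Since $\beta$ can be restricted to a fixed compact interval, $J_c$ changes by $O(\epsilon)$ uniformly as $\epsilon$ varies. For small $\epsilon>0$, the compact set of maximizers of $J_c$ is therefore disjoint from $\Gamma^*$. By Theorem 4.1 and continuity of $\mathcal C$, raw alignment fails. ∎

## G Proof of Theorem 4.3

**(i)** By passing to subsequences and using Theorem 4.2(i), we may assume (1) with $\delta=0$. Let $\pi_0$ be the identity coupling. By Theorem 4.1, it suffices to show that $J_c(\pi)\ge J_c(\pi_0)$ implies $\mathcal C(\pi)=0$.

The function $t\mapsto R_c(e^t)$ is convex. For $c=0$, it is affine. For $c>0$, the function $\log b(\theta)=\log\int_0^1e^{s\theta}ds$ is convex and increasing. Its inverse is therefore positive and concave, and so has a convex reciprocal.

Let $\beta(x)$ be a minimizer in (2) for $\pi_0$, and put $F(x,x')=f(x,x')\sqrt{\beta(x)\vee\beta(x')}$. Then $J_c(\pi_0)=\|F\|_2^2+\int R_c(\beta)$. For a general $\pi$, use the test function $\sqrt{\beta(x)\beta(y)}$. It satisfies
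$$\sqrt{\beta(x)\beta(y)}\vee\sqrt{\beta(x')\beta(y')}\le\sqrt{\beta(x)\vee\beta(x')}\,\sqrt{\beta(y)\vee\beta(y')}. \tag{$*$}$$
By this inequality, the convexity above, and Cauchy–Schwarz,
$$J_c(\pi)\le\iint F(x,x')F(y,y')\,d\pi\,d\pi+\int R_c(\beta)\le J_c(\pi_0).$$

Suppose that equality holds throughout. Then $F(x,x')=F(y,y')$ almost surely under $\pi\otimes\pi$. Since $K>0$, equality also holds almost surely in $(*)$, which forces
$$(\beta(x)-\beta(x'))(\beta(y)-\beta(y'))\ge0.$$
Thus $\beta(x)$ and $\beta(y)$ are comonotone under $\pi$. They have the same law, so they are almost surely equal. It follows that $f(x,x')=f(y,y')$ almost surely, that is, $\mathcal C(\pi)=0$.

**(ii)** Suppose that $\mathcal C(\pi)=0$. For $\pi$-almost every $(x,y)$, we have
$$f(y,\cdot)=\mathbb E_{(x',y')\sim\pi}[f(x,x')\mid y'=\cdot\,].$$
Since $f$ is twin-free, $y$ is determined by $x$. Hence $\pi$ is singular and $I(\pi)=\infty$. The continuous function $\mathcal C$ therefore has a positive minimum on the compact set in Theorem 4.4(i), which is proved next. So raw alignment fails. ∎

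## H Proof of Theorem 4.4

Taking the constant $\beta=1/\mu(\pi)$ in (2) gives $J_0(\pi)\le\log\mu(\pi)\le0$.

**(i)** Apply Proposition D.1(b) to the product coupling, with $w=1/K$ and $\eta=1$. For small $\delta_0$, this gives $Y^*\ge2\log a-2\delta-o_P(1)$. By Corollary C.2, raw plans concentrate on $\{-\delta I\ge2\log a-2\delta\}$, which is the stated set.

**(ii)** Let $\pi$ maximize the upper semicontinuous function $\Phi_\delta$, and take the constant $w=1/\mu(\pi)$. If $\nu\le\pi$ has mass $t$, then $\mu_1(\nu)\le t^2$ and $\mu(\pi)-\mu_1(\nu)\ge a^2(1-t^2)$. Hence
$$\mu_w(\nu)\le\frac{t^2}{t^2+a^2(1-t^2)}\le t-(2a^2-1)\,t(1-t).$$
Since $a\ge3/4$, (D1) holds with $\eta=1/8$. Also, $-\mu_{w\log w}(\pi)=\log\mu(\pi)$. Proposition D.1(b) gives
$$Y^*\ge\max_\Gamma\Phi_\delta-\kappa\delta-e^{-c_1/\delta}-o_P(1).$$
As $J_0-\delta I\le\Phi_\delta$, Corollary C.2 completes the proof. ∎
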